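# Conditional independence and belief updating in possibility theory

Claude

*Autonomous unpublished manuscript*

## Abstract

FONCK (1994) attached a conditional independence relation to every conjunction and proposed to build networks on it. We study what such networks can compute and express. To a conjunction and a scale of degrees we attach a *rank*. On a recursively enumerable class of Markov networks with cliques of bounded size, belief updating is polynomial if the treewidth is bounded or the rank is finite, and in no other case unless FPT = W[1].

With the minimum operator, belief updating is polynomial in the total size $N$ of the tables on **every** Markov network and **every** inference network, whatever the treewidth. With any other continuous T-norm it is NP-hard. With Lukasiewicz-like and product-like T-norms, $N^{\ell-1}$ evaluations suffice when the joint distribution takes $\ell$ values. This tractability has a price: with the minimum operator and tables of at most $M$ entries, the distribution depends on at most $M\log_2M$ variables.

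## 1 Introduction

An expert system cannot store a joint distribution on many variables. It stores small tables, tied together by the independence statements of a network, and uses these statements again to update its beliefs.

The classical algorithms propagate tables through the network (PEARL (1988), LAURITZEN & SPIEGELHALTER (1988)). Their cost is exponential in the treewidth.

In probability theory this cost seems unavoidable. Updating is NP-hard (COOPER (1990)), and there is strong evidence that no graphical condition can replace bounded treewidth (CHANDRASEKARAN, SREBRO & HARSHA (2008)). Hardness is also known for possibilistic networks defined by a chain rule (LEVRAY, BENFERHAT & TABIA (2020)).

With the minimum operator, however, the chain rule only ensures no-interactivity. FONCK (1994) introduced a stronger relation, conditional independence. She showed that it is a graphoid for three types of conjunctions, and chose it as the basis of her networks. Its restrictive character for the minimum has been noticed (DE CAMPOS & HUETE (1999)), but its effect on the cost of updating has not, to our knowledge, been determined.

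Here we show that this relation can make the treewidth irrelevant, and we identify the conjunctions for which it does.

- Theorem 1 is a dichotomy for all conjunctions, associative or not, on Markov networks with bounded cliques.
- Theorems 2 and 4 show that, unless P = NP, the minimum is the only continuous T-norm with polynomial updating on all networks of either type.
- Theorem 3 treats distributions with few distinct degrees.
- Theorem 5 shows that the same dichotomy decides whether a Markov network with small tables can describe many variables.

The closest tractability result we know is that of IWAMA (1989) on formulas whose clauses clash pairwise. Our tools include the Möbius proof of the Hammersley–Clifford theorem (GRIMMETT (1973)) and ideas from the study of Boolean functions (NISAN (1991), NISAN & SZEGEDY (1994), HUANG (2019)).

Section 2 recalls conditional independence and section 3 deals with networks. The conjunctions are compared in section 4, and section 5 concludes.

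## 2 Conditional independence relations

Let $\mathbb X$ be a finite set of variables. Each $v\in\mathbb X$ has a finite frame $\Omega_v$ with at least two elements. We write $\Omega_A=\prod_{v\in A}\Omega_v$ and $\Omega=\Omega_{\mathbb X}$.

A *possibility distribution* is a map $\pi:\Omega\to[0,1]$. Its marginal $\pi_A$ is obtained by maximizing over the variables outside $A$. It is *normalised* if $\max\pi=1$, which is assumed only where stated.

**Definition 1** (FONCK (1994)) A *conjunction* is a continuous map $c:[0,1]^2\to[0,1]$, non-decreasing in both arguments, with absorbing element $0$ and neutral element $1$. Put

$$\Im(a,b)=\sup\{s\in[0,1]: c(s,a)\le b\},\qquad \pi_{A|B}=\Im(\pi_B,\pi_{A\cup B}).$$

A triplet $(A,B,C)$ of disjoint sets belongs to the *conditional independence relation* $I^c_\pi$ if

$$\pi_{A|B\cup C}=\pi_{A|C}\quad\text{and}\quad\pi_{B|A\cup C}=\pi_{B|C}.$$

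By continuity, $c(\Im(a,b),a)=b$ whenever $b\le a$. Hence

$$b\mapsto\Im(a,b)\ \text{ is strictly increasing on }[0,a],\quad\text{and }\ \Im(a,a)=1.\tag{1}$$

**Property 1** Suppose that $\pi_{A|B\cup C}$ does not depend on $x_B$.

1. For fixed $x_C$, the way $\pi_{A\cup B\cup C}$ ranks the values of $x_A$, ties included, does not depend on $x_B$.
2. $\pi_{A'|B'\cup C}=\pi_{A'|C}$ for all $A'\subseteq A$ and $B'\subseteq B$.

*Proof.* The first claim follows from (1).

Fix $x_C$ and let $b$ maximize $\pi_{B\cup C}(\cdot,x_C)$. Since $\pi_{A\cup B\cup C}=c(\pi_{A|B\cup C},\pi_{B\cup C})$, the same $b$ maximizes $\pi_{A\cup B\cup C}(x_A,\cdot,x_C)$ for each $x_A$. Thus $\pi_{A|C}(x_A,x_C)=\pi_{A|B\cup C}(x_A,b,x_C)$. This proves the second claim when $A'=A$ and $B'=B$.

In general, $\pi_{A'|B\cup C}$ is the maximum of $\pi_{A|B\cup C}$ over $x_{A\setminus A'}$, so it does not depend on $x_B$. Apply the case just proved to $(A',B,C)$ and to $(A',B\setminus B',B'\cup C)$. ∎

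The first claim is the preferential independence of utility theory. The next statement is a reformulation of Property 7 of FONCK (1994).

**Property 2** $(A,B,C)\in I_\pi^{\min}$ if and only if, for each $x_C$, the function $\pi_{A\cup B\cup C}(\cdot,\cdot,x_C)$ depends on $x_A$ only or on $x_B$ only.

*Proof.* Assume independence, fix $x_C$, and suppose that the function depends on $x_A$. By Property 1, some value $a$ of $x_A$ is non-maximal for every $x_B$. For the minimum, $\Im(s,t)=t$ when $t<s$. So $\pi_{A\cup B\cup C}(a,x_B,x_C)=\pi_{A|C}(a,x_C)$, and all values of $x_B$ are tied when $x_A=a$. By Property 1 they are tied for every $x_A$.

Conversely, where the function depends on $x_A$ only, $\pi_{A|B\cup C}$ does not depend on $x_B$ and $\pi_{B|A\cup C}=1$. The other case is symmetric, and Property 1 concludes. ∎

## 3 Networks and belief updating

**Definition 2** An undirected graph on $\mathbb X$ is a *Markov network* for $\pi$ if $(A,B,C)\in I^c_\pi$ whenever $C$ separates $A$ from $B$. Its *scopes* are its maximal cliques.

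A directed acyclic graph, with a topological order, is an *inference network* for a normalised $\pi$ if each $v$ is independent of its other predecessors, conditionally on its parents $pa(v)$. Its *scopes* are the sets $\{v\}\cup pa(v)$.

In both cases, $N=\sum_K|\Omega_K|$ and $M=\max_K|\Omega_K|$, where $K$ runs over the scopes.

By Property 1, it is enough to check the Markov condition for partitions $(A,B,C)$ of $\mathbb X$ with no edge between $A$ and $B$.

Given a reference configuration $o\in\Omega$, we write $x^S$ for the configuration equal to $x$ on $S$ and to $o$ elsewhere. The *tables* of a Markov network are the functions $x_K\mapsto\pi(x^K)$. Those of an inference network are the distributions $\pi_{v|pa(v)}$. They have $N$ entries in all.

**Definition 3** Crisp evidence is a non-empty *box* $E=\prod_vE_v\subseteq\Omega$. *Belief updating* is the problem of finding a configuration of highest possibility in $E$.

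The boxes $E\cap\{x_v=a\}$ give the updated marginals of all single variables. In Theorem 1, the input consists of the graph, the frames, the box and a Boolean circuit which compares the degrees of two configurations. The graph is promised to be a network for $\pi$. No computability assumption on $c$ is then needed.

For a real function $f$ on $\Omega$, Möbius inversion gives

$$f=\sum_{T\subseteq\mathbb X}\Delta_Tf,\qquad \Delta_Tf(x)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}f(x^S).$$

The term $\Delta_Tf$ depends on $x_T$ only. It vanishes if $f$ ignores some variable of $T$. It also vanishes if $T$ contains two variables in which all mixed second differences of $f$ are zero. So if these differences are zero for every non-adjacent pair of a graph, then

$$f=\sum_{T\text{ clique}}\Delta_Tf.\tag{2}$$

**Definition 4** Let $\mathcal T$ be a family of subsets of $\mathbb X$. A *$\mathcal T$-sum* is a sum of functions, each depending only on the variables of one member of $\mathcal T$. The distribution $\pi$ is *$\mathcal T$-local* if $h\circ\pi$ is a $\mathcal T$-sum for every real function $h$.

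Equivalently, the indicator $f_t$ of each set $\{\pi=t\}$ is a $\mathcal T$-sum.

**Property 3** Let $\pi$ be $\mathcal T$-local, and let $Q=\max_{K\in\mathcal T}|\Omega_K|$.

1. For all $o$ and $x$, there is a subset $T$ of a member of $\mathcal T$ such that $\pi(x^T)=\pi(x)$.
2. Every degree taken on a box is taken on a fraction at least $1/Q$ of that box.
3. $\pi$ depends on at most $Q\log_2Q$ variables.

*Proof.* 1. Let $t=\pi(x)$, and let $T$ be inclusion-minimal with $\pi(x^T)=t$. Then $\Delta_Tf_t(x)=1$, so $T$ lies in a member of $\mathcal T$.

2. We show that a non-zero $\mathcal T$-sum $f$ is non-zero on a fraction at least $1/Q$ of its domain. Take $T$ maximal such that $\Delta_Tf\not\equiv0$. Then $|\Omega_T|\le Q$. Fix the variables outside $T$ arbitrarily. By maximality, the top Möbius term of the resulting function on $\Omega_T$ is still $\Delta_Tf$, so this function is non-zero somewhere. Now apply this to the restriction of $f_t$ to the box.

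3. We follow NISAN & SZEGEDY (1994). Let $x$ be uniform, and let $x^{(v)}$ be obtained by drawing $x_v$ afresh. In the orthogonal (Hoeffding) decomposition $f_t=\sum_Sf_{t,S}$, only subsets of members of $\mathcal T$ occur, so $|S|\le\log_2Q$. Therefore

$$\sum_v\Pr[\pi(x)\ne\pi(x^{(v)})]=\sum_{v,t}\tfrac12\,\mathbb E\big(f_t(x)-f_t(x^{(v)})\big)^2=\sum_{t,S}|S|\,\mathbb Ef_{t,S}^2\le\log_2Q .$$

If $\pi$ depends on $v$, some $f_t(x)-f_t(x^{(v)})$ is a non-zero function on $\Omega\times\Omega_v$. It is a sum of functions with at most $Q$ entries each. By the proof of part 2, the term of $v$ on the left is at least $1/Q$. ∎

Taking $o\in E$ in part 1, we see that belief updating needs at most $\sum_{K\in\mathcal T}|\Omega_K|$ evaluations of $\pi$.

## 4 Influence of the conjunction

A *scale* is a non-empty subset $L$ of $[0,1]$, in which the joint distribution takes its values.

**Definition 5** A *cube* of dimension $d$ is a map $\rho$ from the subsets of a $d$-element set into $L$, strictly decreasing for inclusion, such that

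$$\Im(\rho(T),\rho(S\cup T))=\Im(\rho(\emptyset),\rho(S))\quad\text{whenever }S\cap T=\emptyset .\tag{3}$$

The *rank* $r(c,L)$ is the supremum of the dimensions of cubes.

The rank counts how many mutually independent exceptions can occur together. It is at most $|L|-1$. For the minimum it is at most $1$, since (3) would give $\rho(\{1,2\})=\rho(\{1\})$.

Call $v$ *sensitive* at $y\in\Omega$ if some change of $y_v$ alone changes $\pi(y)$.

**Property 4** In a Markov network, at most $r(c,L)$ pairwise non-adjacent variables can be sensitive at the same configuration.

*Proof.* Let $J$ be a set of such variables, sensitive at $y$, and fix the other variables as in $y$. By Property 1, the ranking of the values of $v\in J$ does not depend on the rest of $J$. Choose for each $v\in J$ a best value and a strictly worse one. Let $y(S)$ take the worse values on $S$ and the best ones on $J\setminus S$. Then $\rho(S)=\pi(y(S))$ is strictly decreasing.

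Let $S,T\subseteq J$ be disjoint. The maximum of $\pi$ over $x_S$ is reached at the best values. So the two sides of (3) are the values of $\pi_{S|\mathbb X\setminus S}$ at $y(S\cup T)$ and at $y(S)$. They are equal because no edge joins $S$ to $T$. ∎

Conversely, cubes produce networks.

**Property 5** Let every frame contain a value $0$, and let $K_1,\dots,K_m$ be cliques of a graph $G$. Let $Z_j$ be an event which depends on $x_{K_j}$ only and is false as soon as some variable of $K_j$ equals $0$. If $\rho$ is a cube of dimension $m$, then $G$ is a Markov network for

$$\pi(x)=\rho(\{j:x\in Z_j\}).$$

*Proof.* Let $(A,B,C)$ be a partition with no edge between $A$ and $B$. Split $\{j:x\in Z_j\}$ into the set $S$ of indices whose clique meets $A$ and the set $T$ of the others. Then $S$ does not depend on $x_B$, and $T$ does not depend on $x_A$. Setting $x_A=0$ empties $S$, so $\pi_{B\cup C}=\rho(T)$. By (3), $\pi_{A|B\cup C}=\Im(\rho(\emptyset),\rho(S))$, which does not depend on $x_B$. The same holds with $A$ and $B$ exchanged, and Property 1 concludes. ∎

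We use the following theorem of GROHE, SCHWENTICK & SEGOUFIN (2001); see also GROHE (2007). Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Consider systems with one binary constraint on each edge of a graph of $\mathcal G$, over a domain given in the input. Their satisfiability cannot be decided in polynomial time unless FPT = W[1].

**Theorem 1** Let $c$ be any conjunction and $L$ any scale. Let $\mathcal G$ be a recursively enumerable class of graphs with cliques of bounded size. Consider belief updating for $L$-valued distributions, not necessarily normalised, with a Markov network in $\mathcal G$.

1. If $r(c,L)$ is finite, or if $\mathcal G$ has bounded treewidth, it is solvable in polynomial time.
2. Otherwise it is not, unless FPT = W[1].

Moreover, if $r(c,L)$ is infinite, belief updating is NP-hard on bipartite graphs with frames of four values.

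*Proof. Finite rank.* Let $r$ be the rank, $\omega$ the bound on the cliques, and $s=\binom{\omega+r}{r}$. By Ramsey's theorem, any $s$ vertices contain a clique of size $\omega+1$ or $r+1$ pairwise non-adjacent vertices. By Property 4, fewer than $s$ variables are therefore sensitive at any configuration.

Choose $o\in E$. For $x\in E$, take $T$ minimal with $\pi(x^T)=\pi(x)$. Every variable of $T$ is sensitive at $x^T$, as in NISAN's argument on minimal blocks. So $|T|<s$. It is thus enough to compare the polynomially many points of $E$ which differ from $o$ in fewer than $s$ variables.

*Bounded treewidth.* Compute a rooted tree decomposition of bounded width. For a node $i$, let $C_i$ be its bag and $S_i$ the intersection of $C_i$ with the parent bag, empty at the root. Let $A_i$ consist of the variables of its subtree which are not in $S_i$. By Property 1, the ranking of $x_{A_i}$ depends on $x_{S_i}$ only.

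From the leaves upwards, we store a best $x_{A_i}\in E_{A_i}$ for each $x_{S_i}\in E_{S_i}$. To find it, try all values of $x_{C_i\setminus S_i}$ allowed by $E$, complete them by the values stored at the children, and compare, with the remaining variables fixed arbitrarily. This is correct because inserting the value stored at a child never lowers $\pi$.

*Infinite rank.* We first obtain cubes whose order is easy to compute. By (1) and (3), the comparison of $\rho(S)$ with $\rho(S')$ is unchanged when a set disjoint from both is added to both.

Take a cube of dimension $2^m-1$, numbered so that $\rho(\{1\})\ge\rho(\{2\})\ge\cdots$. Replacing an element of a set by a larger one outside it then never raises $\rho$. Put $B_j=\{2^{j-1},\dots,2^j-1\}$ for $1\le j\le m$. This block has more elements than all earlier blocks together, and larger ones, so

$$\rho(B_j)<\rho(B_1\cup\dots\cup B_{j-1}).$$

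Now $\rho'(J)=\rho(\bigcup_{j\in J}B_j)$ is a cube of dimension $m$. Removing common blocks shows that it is a strictly decreasing function of $\sum_{j\in J}2^j$.

Consider a constraint system on the $m$ edges of $G$, with domain $\{1,\dots,q\}$. Add the value $0$ to each frame. Let $Z_j$ be the event that both ends of edge $j$ are non-zero and violate its constraint. Property 5, applied to $\rho'$, gives a distribution with Markov network $G$. Its degrees are compared by comparing the integers $\sum_{j:x\in Z_j}2^j$. The system is satisfiable if and only if a most possible point of $\{1,\dots,q\}^{\mathbb X}$ violates no constraint. This proves part 2.

For the last claim, start from 3-colouring and subdivide each edge into an equality and an inequality constraint. ∎

We now turn to particular conjunctions, with no bound on the cliques and with both types of networks.

### 4.1 Lukasiewicz-like, product-like and other T-norms

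Let $c$ be a continuous T-norm other than the minimum. By the representation theorem (MOSTERT & SHIELDS (1957), LING (1965)), there are $\alpha<\beta$ and a continuous strictly decreasing $g:[\alpha,\beta]\to[0,\infty]$ with $g(\beta)=0$ such that

$$c(a,b)=g^{-1}\big(\min(g(a)+g(b),\,g(\alpha))\big)\quad\text{on }[\alpha,\beta]^2.$$

Furthermore $c(a,b)=\min(a,b)$ when exactly one argument lies in $[\alpha,\beta]$. Lukasiewicz-like and product-like T-norms have $[\alpha,\beta]=[0,1]$, with $g=1-\varphi$ and $g=-\log\varphi$ respectively, for an increasing bijection $\varphi$ of $[0,1]$.

Given $m$, choose $\eta>0$ with $m\eta<g(\alpha)$. Put $\theta_0=1$ and $\theta_j=g^{-1}(j\eta)$ for $1\le j\le m$. Then $\Im(\theta_i,\theta_{i+j})=\theta_j$, so $S\mapsto\theta_{|S|}$ is a cube. Thus $r(c,[0,1])$ is infinite.

**Theorem 2** Let $c$ be a continuous T-norm other than the minimum. Belief updating is NP-hard for normalised distributions, both on Markov networks with $M\le16$ and on inference networks with $M\le32$. This remains so if the tables are supplied, their entries being named by their indices in the sequence $(\theta_j)$.

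*Proof.* For Markov networks, use the cube $\theta_{|S|}$ in the last reduction of Theorem 1. The zero configuration has degree $1$ and serves as reference for the tables.

For inference networks, we transform any instance of Property 5 built on this cube. Give the old variables no parents. Add for each $j$ a binary variable $y_j$ with parents $K_j$, and replace $Z_j$ by $Z_j\cap\{y_j=1\}$.

The marginal on a set $W$ closed under parents is obtained by setting the other variables to $0$. It has the same form, with only those $j$ for which $y_j\in W$. By Property 5, the moral graph of $W$, in which each variable forms a clique with its parents, is a Markov network for this marginal. Taking for $W$ the initial segments of the order gives Definition 2. Adding $y_j=1$ for all $j$ to the evidence restores the original problem. ∎

These instances use many distinct degrees. For the T-norms of FONCK (1994), this cannot be avoided.

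**Theorem 3** Let a normalised $\pi$ take at most $\ell$ values, where $\ell\ge2$. Belief updating needs at most $N^{\ell-1}$ evaluations of $\pi$

1. on every inference network, for every conjunction;
2. on every Markov network, for Lukasiewicz-like and product-like T-norms.

Under the Exponential Time Hypothesis, there is $\gamma>0$ such that, for all large $\ell$, time $O(N^{\gamma\ell})$ is impossible. This holds for both types of networks and every continuous T-norm other than the minimum.

*Proof.* Let $\mathcal T$ consist of the unions of $\ell-1$ scopes. For the upper bounds, it suffices by Property 3 to show that $\pi$ is $\mathcal T$-local.

1. Let $\pi_{\le v}$ and $\pi_{<v}$ be the marginals on initial segments, and put $a_v=\pi_{v|pa(v)}$. Then

$$a_v=\Im(\pi_{<v},\pi_{\le v}),\qquad \pi_{\le v}=c(a_v,\pi_{<v}).$$

By (1), $a_v(x)<1$ implies $\pi_{\le v}(x)<\pi_{<v}(x)$. Marginals only take values of $\pi$, so for each $x$ at most $\ell-1$ of the $a_v(x)$ differ from $1$.

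Write $h\circ\pi=F((a_v)_v)$ by iterating $c$. Let $F_S$ be obtained by replacing $a_v$ by $1$ for $v\notin S$. Then

$$h\circ\pi=\sum_{J}\sum_{S\subseteq J}(-1)^{|J\setminus S|}F_S .$$

The term of $J$ depends only on the scopes of the members of $J$. It vanishes at $x$ if $a_v(x)=1$ for some $v\in J$. Hence it vanishes identically when $|J|\ge\ell$.

2. In the product-like case, redefine $g(0)=-1$, so that $g$ is finite and injective in both cases. Let $u,v$ be non-adjacent, and fix the other variables. We claim that the mixed differences of $g\circ\pi$ in $u,v$ vanish. This is clear unless $\pi$ depends on both variables. In that case, by Property 1, no row or column of the matrix $\pi(x_u,x_v)$ is constant.

In the product-like case this excludes zeros. Indeed, if $\pi(a,b)=0$, then column $b$ has a positive maximum, so the conditional degree of $a$ is $0$. It is then $0$ in every column, and row $a$ is constant.

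So in both cases $g(\pi)=g(\pi_{u|\mathbb X\setminus u})+g(\pi_{\mathbb X\setminus u})$. The first term ignores $v$ and the second ignores $u$, which proves the claim. By (2), $g\circ\pi$ is a sum over cliques. By interpolation, each $h\circ\pi$ is a polynomial of degree at most $\ell-1$ in $g\circ\pi$, and hence a $\mathcal T$-sum.

*Lower bound.* The hypothesis implies that, for some $\sigma>0$, 3-colouring of $n$-vertex graphs of degree at most $4$ is not solvable in time $O(2^{\sigma n})$ (IMPAGLIAZZO, PATURI & ZANE (2001), with the standard linear reductions).

Split the edges into $\ell-1$ groups of at most $p=\lceil 2n/(\ell-1)\rceil$ edges. Let $K_j$ be the set of ends of group $j$, and use the frames $\{0,1,2,3\}$. Let $Z_j$ say that all variables of $K_j$ are non-zero and that some edge of the group is monochromatic. Apply Property 5 with the cube $\theta_{|S|}$. The distribution takes at most $\ell$ values, and updating on $\{1,2,3\}^{\mathbb X}$ decides 3-colourability.

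The union of the cliques $K_j$ has degree at most $8p$, so $N\le n2^{O(p)}$. The same bound holds for the inference network built as in Theorem 2. Time $O(N^{\gamma\ell})$ would solve 3-colouring in time $2^{O(\gamma n+n/\ell)}$, up to a polynomial factor. This is impossible for small $\gamma$ and large $\ell$. ∎

### 4.2 Minimum operator

With the minimum, no bound on the number of degrees is needed, and the evidence may be uncertain. Given a possibility distribution $e_u$ on each frame, the updated marginals are

$$\pi^e_v(a)=\max_{x:\,x_v=a}\ \min\Big(\pi(x),\ \min_ue_u(x_u)\Big).$$

**Theorem 4** Let $c=\min$, and consider any Markov network or inference network for $\pi$.

1. $\pi$ is local for the family of scopes, and is determined by the tables.
2. All updated marginals can be computed from the tables in time polynomial in $N$.
3. Whether given tables come from a distribution having the given network can be decided in time polynomial in $N$.
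4. Even if the network is unknown, the best of $\lceil M\ln(1/\delta)\rceil$ independent uniform points of a box solves belief updating with probability at least $1-\delta$.

Comparisons of degrees are counted as single steps.

*Proof.* 1. In a Markov network, let $u,v$ be non-adjacent and fix the other variables. By Property 2, $\pi$ depends on at most one of $u,v$. So (2) applies to every $h\circ\pi$. Applied to $f_t$, it decides whether $\pi(x)=t$ from at most $\sum_K3^{|K|}\le N^2$ table look-ups. By Property 3, every degree $t$ taken by $\pi$ occurs in the tables.

In an inference network, fix $x_{pa(v)}$. By Property 2, $\pi_{\le v}$ either ignores $v$, and then equals $\pi_{<v}$, or ignores the other predecessors of $v$. So $h(\pi_{\le v})-h(\pi_{<v})$ depends on the scope of $v$ only. Summing over $v$ proves locality. Finally $\pi=\min_v\pi_{v|pa(v)}$.

2. By part 1, $\pi$ can be evaluated in polynomial time. To compute $\pi_v^e(a)$, set $e_v$ to zero outside $a$. Choose a configuration $o$ in which each $o_u$ maximizes $e_u$. For any $x$, Property 3 gives a subset $T$ of a scope with $\pi(x^T)=\pi(x)$. Passing from $x$ to $x^T$ lowers no $e_u$. So the maximum is reached at one of the at most $N$ configurations which differ from $o$ within a single scope. There are at most $N$ pairs $(v,a)$.

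3. For a Markov network, check that the tables agree wherever they describe the same configuration. Then define $f_t$ from the tables by (2). These functions reproduce the tables and sum to $1$. Test the identities $f_t^2=f_t$ by expanding in the basis of monomials $\prod_{v\in T}\mathbf 1[x_v=a_v]$, with $a_v\ne o_v$. Each $f_t$ has at most $N$ monomials, so this takes polynomial time.

The identities are necessary by part 1. If they hold, the $f_t$ are the level indicators of a distribution $\pi$. Take a partition $(A,B,C)$ with no edge between $A$ and $B$, and fix $x_C$. Each $f_t$ is a $\{0,1\}$-valued sum of a function of $x_A$ and a function of $x_B$, so it depends on one side only. Two non-constant indicators cannot depend on opposite sides, since their supports would meet. Property 2 gives the independence.

For an inference network, proceed in topological order. Call *row* the part of the table of $v$ belonging to one value of $x_{pa(v)}$. By Property 2, this table correctly extends $\pi_{<v}$ exactly when:

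- every row has maximum $1$;
- for every row not identically $1$, $\pi_{<v}$ is constant on the box defined by $x_{pa(v)}$, and exceeds each entry of the row other than $1$.

By Property 3, the values of $\pi_{<v}$ on a box are listed with at most $N$ evaluations.

4. This follows from part 1 and Property 3. ∎

**Example 1** Take binary variables $X_1,\dots,X_n,Y_1,\dots,Y_n$ and a variable $W$ whose values are the pairs $(i,j)$. Let $\pi=1/2$ when $W=(i,j)$ and $X_i=Y_j=1$, and $\pi=1$ otherwise. The cliques $\{W,X_i,Y_j\}$ form a Markov network with $N=4n^4$. By Property 1, every Markov network for $\pi$ contains all edges $X_iY_j$. So each of its junction trees has a table of at least $2^n$ entries, while Theorem 4 gives polynomial time.

**Remark** These results fail for no-interactivity. In the reduction of Theorem 1, take for $\pi$ the indicator of "no $Z_j$ occurs". It is a minimum of clique functions, so every separation is a no-interactivity statement. This holds for every conjunction, as all conjunctions agree on $\{0,1\}$. Updating is therefore NP-hard with two degrees only.

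### 4.3 Size of the knowledge base

The rank also decides whether small tables can describe many variables.

**Theorem 5**

1. With the minimum operator, a distribution having a network of either type takes at most $M$ values and depends on at most $M\log_2M$ variables.
2. If $r(c,L)$ is finite, an $L$-valued distribution having a Markov network depends on a number of variables bounded in terms of $r(c,L)$ and $M$ only.
3. If $r(c,L)$ is infinite, every graph is the smallest Markov network of some $L$-valued distribution, not necessarily normalised, on binary variables.

*Proof.* 1. Combine Theorem 4 with Property 3.

2. Cliques have at most $\log_2M$ elements. As in Theorem 1, fewer than $s$ variables are sensitive at any point, where $s$ depends on the rank and on $M$ only. HUANG (2019) proved that a Boolean function of sensitivity at most $s$ has real degree at most $s^2$. Applied to $S\mapsto f_t(x^S)$, this gives $\Delta_Tf_t=0$ for $|T|>s^2$. So Property 3 applies with $Q\le M^{s^2}$.

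3. Apply Property 5 with one event $\{x_u=x_v=1\}$ for each edge $uv$. When all other variables are $0$, $u$ is sensitive if $x_v=1$ and is not if $x_v=0$. By Property 1, every Markov network contains this edge. ∎

**Example 2** Let $W$ take the values $1,\dots,n$ and let $X_1,\dots,X_n$ be binary. Put $\pi=1/2$ when $X_W=1$, and $\pi=1$ otherwise. For the minimum, the star centred at $W$ is a Markov network with $M=2n$. So the bound $M\log_2M$ is sharp up to a logarithmic factor.

## 5 Conclusion

For Markov networks with bounded cliques, the rank of the conjunction governs both the cost of updating and the expressive power. If it is infinite, every graph occurs, and treewidth remains the barrier that it is in probability theory. If it is finite, this barrier disappears, but tables of bounded size can involve only boundedly many variables.

On the full scale, the minimum is the only continuous T-norm of finite rank. Its networks can be checked and updated in time polynomial in their tables, whatever their shape.

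Two cases are not settled here. For a general finite rank and unbounded cliques, the proof of Theorem 1 gives only a quasi-polynomial bound in $N$. For inference networks on infinite scales, we have not classified the conjunctions which are not T-norms.
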